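# Observation Robustness of POMDP Policies under State Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Kraske et al. (2026) measure the robustness of a finite-state controller by the largest sensor error it tolerates. Their sticky radius $\delta_S$ lets the error depend on the state and action. Their non-sticky radius $\delta_{NS}$ also lets it depend on the history, and can be arbitrarily smaller.

**Objectives:** What counts as the state is a modeling choice. We ask how much of the sticky radius survives when states may be split in any way that leaves the nominal system unchanged. We call what survives the refinement radius $\delta_R$.

**Methods:** A POMDP state cannot read past observations. We show that a sticky error can nevertheless make the sensor obey a hidden variable, which then carries the history. For the converse, we build controllers that keep secrets from every refinement and use them to check interactive proofs.

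**Results:** If $p$ is the least positive observation probability and $\delta_{NS}<1$, then
$$\delta_{NS}\le\delta_R\le\frac{\delta_{NS}}{p+\delta_{NS}}$$
for every POMDP, controller, horizon and threshold. Both bounds are sharp, and telling the two extremes apart is EXPTIME-hard. The radii agree to first order in the threshold, and agree exactly when errors are bounded by a likelihood ratio. For refinements that leave the sensor untouched, we find the sharp power law relating the radii.

**Conclusions:** Up to a factor $1/p$, the advantage of a sticky certificate comes from the choice of state space. The non-sticky radius is an optimal polynomial-time approximation of the part that does not, with no complexity assumption.

## 1 Introduction

A rover's camera may respond to temperature, dust and the angle of the sun. If these variables make no difference to nominal behavior, the designer will leave them out of the partially observable Markov decision process (POMDP). This is harmless for planning. It need not be harmless for verification, because a degraded camera can depend on variables that a healthy one averages out or ignores.

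Kraske et al. (2026) certify a controller by computing the largest deviation in the observation model under which its value drops by at most a threshold $\Delta$. In their *sticky* variant, an adversary called nature fixes one observation distribution for each state and action. In their *non-sticky* variant, nature may also consult the history. They prove $\delta_{NS}\le\delta_S$ and give a polynomial-time algorithm, RIS-NS, for $\delta_{NS}$.

The sticky assumption is attractive, since a worn sensor does not spy on a controller's memory. But it refers to the state, so two designers with equivalent nominal models can obtain different certificates. We ask which sticky certificate is valid for all finer descriptions of the same system.

For errors in the *transition* function, one can simply record the history in the state. That argument fails for errors in the observation function. The next state depends on the current state and action, never on the observation. A controller may also accumulate observations for arbitrarily long without disclosing them through its actions.

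We prove the following.

1. Every history-dependent sensor error with finite memory is reproduced exactly by a sticky error on a refinement, at most $1/p$ times as large. For likelihood-ratio errors there is no loss (Lemma 1 and Theorem 1).
2. On every instance, $\delta_R-\delta_{NS}=O(\Delta^2)$ as $\Delta\to0$ (Theorem 2).
3. The bounds of Theorem 1 are sharp. RIS-NS approximates $\delta_R$ within the factor $1/p$, and no polynomial-time algorithm achieves a smaller factor, even on a fixed two-state POMDP (Theorem 3 and Corollary 2).
4. Suppose refinements must leave the nominal sensor untouched, and the controller's node is determined by past states, past actions and the last $k$ observations. Then the surviving radius is $O(k\,\delta_{NS}^{1/(k+1)})$ for small $\delta_{NS}$, and the exponent is sharp (Theorem 4).

### 1.1 Related Work

*Static and Dynamic Uncertainty*

Iyengar (2005) showed that static and dynamic uncertainty give the same value in rectangular discounted robust MDPs. Bovy et al. (2024) introduced stickiness and showed that it changes the values of robust POMDPs. Kraske et al. (2026) introduced the two radii and left their relationship for further study. These works hold the state space fixed. We know of no earlier general converse to $\delta_{NS}\le\delta_S$.

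*Changing the State Space*

Our refinements invert lumping (Kemeny and Snell 1960) and are a functional form of POMDP bisimulation (Castro et al. 2009). State splitting is built into the semantics of interval Markov chains (Jonsson and Larsen 1991), where it does not change extremal reachability probabilities (Bart et al. 2018). Bovy et al. (2025) enlarge the state space to turn a finite set of transition models into a finite set of observation and reward models. Their reduction maps static uncertainty to static uncertainty and involves no radius.

*Adaptive Adversaries and Proof Systems*

A non-sticky binary sensor is a source in the sense of Santha and Vazirani (1986). We use the classical fact that parity removes bias from independent bits but not from such sources. Blanc and Valiant (2024) compare adaptive and oblivious corruption of samples, using subsampling by the learner. Our controller cannot be modified.

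We borrow several standard devices. Lemma 1 uses maximal coupling, and Lemma 2 uses the randomized-response estimator of Warner (1965). Theorem 3 uses the proof systems of Goldwasser et al. (2015) and Shamir (1992). It also uses the idea of checking one secretly chosen location, familiar from Reif (1984) and Papadimitriou and Tsitsiklis (1987).

### 1.2 Outline

Section 2 fixes notation and Section 3 states the problem. Section 4 gives the simulation and its consequences. Section 5 treats sharpness and complexity, and Section 6 treats sensor-preserving refinements. Section 7 applies the results to case studies. Two proofs are deferred to the appendices.

## 2 Preliminaries

### 2.1 POMDPs and Finite-State Controllers

Let $\mathcal M=(S,A,O,T,Z,R,\gamma,b_0)$ be a finite POMDP. A finite-state controller (FSC) $\pi=(N,n_0,\alpha,\tau)$ has an action map $\alpha:N\to A$ and an update $\tau:N\times O\to N$. A run starts with $s_0\sim b_0$, and step $t\ge1$ consists of
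$$a_t=\alpha(n_{t-1}),\qquad s_t\sim T(\cdot\mid s_{t-1},a_t),\qquad o_t\sim Z(\cdot\mid a_t,s_t),\qquad n_t=\tau(n_{t-1},o_t).$$
The value is $\mathbb E\sum_{t=1}^d\gamma^{t-1}R(s_{t-1},a_t)$, where $\gamma<1$ if the horizon $d$ is infinite.

We call each distribution $Z(\cdot\mid a,s)$ a *row* and write $z_t=Z(\cdot\mid a_t,s_t)$. The point mass at $y$ is $\mathbf 1_y$. Let $p$ be the least positive entry of $Z$. We assume that some row is not a point mass, so $p\le1/2$.

### 2.2 Sticky and Non-Sticky Radii

For a row $z$ and $\delta\in[0,1]$, define the *additive ball* and the *ratio ball* by
$$\mathcal B(z,\delta)=\{q:\|q-z\|_\infty\le\delta\},\qquad \mathcal B^\times(z,\delta)=\{q:(1-\delta)q\le z\}.$$
In both, $q$ ranges over distributions supported within the support of $z$. The first is the ball of Kraske et al. with probability floor $\epsilon_p=0$. The second is the uncertainty set behind conditional value at risk (Chow et al. 2015). We use the additive ball unless a superscript $\times$ appears.

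A *sticky perturbation of size $\delta$* replaces each row by a member of its ball. A *non-sticky perturbation* may choose that member as a function of the past actions and observations. The *degradation* of a perturbation is the nominal value minus the perturbed value. Let $D_S(\delta)$ and $D_{NS}(\delta)$ be the largest degradations of the two kinds. For a threshold $\Delta\ge0$, each such nondecreasing function $D_\bullet$ defines a radius
$$\delta_\bullet=\sup\{\delta\in[0,1]:D_\bullet(\delta)\le\Delta\}.\tag{1}$$

By robust dynamic programming (Iyengar 2005; Kraske et al. 2026, Appendix A), the worst non-sticky value is $\sum_sb_0(s)W_d(s,n_0)$. Here $W_0=0$, $W_\infty=\lim_jW_j$, and, with $a=\alpha(n)$,
$$W_j(s,n)=R(s,a)+\gamma\sum_{s'}T(s'\mid s,a)\min_{q\in\mathcal B(Z(\cdot\mid a,s'),\delta)}\sum_oq(o)\,W_{j-1}(s',\tau(n,o)).\tag{2}$$
This value is attained by rows that depend only on $(t,s_t,n_{t-1})$, and $t$ may be dropped if $d=\infty$. The same holds for $\mathcal B^\times$.

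RIS-NS bisects over $\delta$ and evaluates this worst case at each step. It finds $\delta_{NS}$ from below, to any tolerance, in polynomial time when $d$ is infinite or written in unary.

## 3 Concepts of Refinement and Problem Statement

### 3.1 The Refinement Robustness Problem

**Definition 1 (Refinement).** A finite POMDP $\tilde{\mathcal M}=(X,A,O,\tilde T,\tilde Z,\tilde R,\gamma,\tilde b_0)$ is a *refinement* of $\mathcal M$ if there is a map $\varphi:X\to S$ that sends $\tilde b_0$ to $b_0$ and satisfies $\tilde R(x,a)=R(\varphi(x),a)$ and
$$\sum_{x'\in\varphi^{-1}(s')}\tilde T(x'\mid x,a)\,\tilde Z(o\mid a,x')=T(s'\mid\varphi(x),a)\,Z(o\mid a,s')\tag{3}$$
for all $x,a,s',o$. It is *sensor-preserving* if also $\tilde Z(\cdot\mid a,x)=Z(\cdot\mid a,\varphi(x))$ for all $x,a$.

Under every policy, the process $(\varphi(x_t),a_t,o_t)$ has the law of $(s_t,a_t,o_t)$. In a general refinement the added variables may explain part of the sensor noise. In a sensor-preserving refinement they have no nominal effect at all.

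**Problem 1 (Refinement Robustness).** Given $\mathcal M,\pi,d$ and $\Delta$, determine
$$\delta_R=\inf_{\text{refinements }\tilde{\mathcal M}}\delta_S(\tilde{\mathcal M}),\qquad\delta_{SP}=\inf_{\text{sensor-preserving }\tilde{\mathcal M}}\delta_S(\tilde{\mathcal M}).$$

Let $D_R$ and $D_{SP}$ be the suprema of $D_S$ over these two classes. Then $\delta_R$ and $\delta_{SP}$ are their radii in the sense of (1). Table 1 summarizes our answers.

*Table 1. The two variants of Problem 1.*

| | General ($\delta_R$) | Sensor-preserving ($\delta_{SP}$) |
|---|---|---|
| Lower bound | $\delta_{NS}$ | $\delta_R$ |
| Upper bound for small $\delta_{NS}$ | $\delta_{NS}/(p+\delta_{NS})$ | $(5k+1)\,\delta_{NS}^{1/(k+1)}$ |
| Controllers covered by the upper bound | all | order at most $k$ |
| Best polynomial-time approximation factor | $1/p$ | no constant |

**Example 1.** Take one state and a sensor that emits a fair bit, with $\gamma=1$ and $d=3$. The controller reads two bits and then plays an action with reward $o_2-o_1$. Every sticky sensor gives value $0$, so $\delta_S=1$.

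Now add a hidden bit that flips at every step and affects nothing. A sticky perturbation can bias the two readings in opposite directions and produce the value $-2\delta$. For $\Delta<1$, the sticky radius falls to $\Delta/2=\delta_{NS}$.

### 3.2 The Non-Sticky Radius as a Lower Bound

**Proposition 1.** For either ball, $D_S\le D_{SP}\le D_R\le D_{NS}$. Hence $\delta_{NS}\le\delta_R\le\delta_{SP}\le\delta_S$.

*Proof.* Only $D_R\le D_{NS}$ needs an argument. Let $\tilde Z'$ be a sticky perturbation of size $\delta$ of a refinement. Fix $x,a,s'$ with $T(s'\mid\varphi(x),a)>0$.

By (3), the weights $\lambda(x')=\tilde T(x'\mid x,a)/T(s'\mid\varphi(x),a)$ form a distribution on $\varphi^{-1}(s')$. They average the rows $\tilde Z(\cdot\mid a,x')$ to $Z(\cdot\mid a,s')$. The conditions defining either ball survive averaging of pairs $(z,q)$. Therefore $\sum_{x'}\lambda(x')\tilde Z'(\cdot\mid a,x')$ lies in the ball around $Z(\cdot\mid a,s')$.

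Induction on $j$ in (2) now shows that the perturbed $j$-step value from $(x,n)$ is at least $W_j(\varphi(x),n)$. For $d=\infty$, pass to the limit. ∎

**Remark 1.** Condition (3) prevents the added variables from foretelling transitions, and equality of nominal laws alone would not give Proposition 1. Suppose a controller bets on a future fair coin by copying a fair sensor bit. Then $D_{NS}=0$. In a model that draws the coin one step early, a sticky error can correlate the bit with the coin and cause a loss.

## 4 General Framework: Moving History into the State

### 4.1 Exact Simulation

A *finite-memory nature* has a finite memory set $U$ and a random initial memory $u_0$ independent of $s_0$. It draws $o_t\sim q(\cdot\mid a_t,s_t,u_{t-1})$ and updates $u_t=f(u_{t-1},a_t,o_t)$. The minimizer in (2) has this form, with $U=N$ if $d=\infty$ and with a clock added otherwise.

We let the hidden state run a private copy of nature and propose an observation. The nominal sensor occasionally overrides the proposal, just often enough to restore the nominal law. The perturbed sensor never overrides it, so under the perturbation the private copy knows the true history.

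**Lemma 1.** Suppose a finite-memory nature has $q(\cdot\mid a,s,u)\in\mathcal B^\times(Z(\cdot\mid a,s),\delta)$ for all $a,s,u$. Then there is a refinement with $|S||U|(|A||O|+1)$ states, and a sticky perturbation of it, such that:

1. the perturbation has size $\delta$ for both balls;
2. under every policy, it produces the same law of states, actions and observations as the given nature.

*Proof.* Fix $(a,s,u)$ and abbreviate $z=Z(\cdot\mid a,s)$ and $q=q(\cdot\mid a,s,u)$. Put $\kappa(y)=\min\{1,z(y)/q(y)\}$, with $\kappa(y)=1$ if $q(y)=0$. Let $\zeta$ be $(z-q)_+$ normalized to a distribution, or $z$ if $q=z$. Define
$$K_{a,s,u}(\cdot\mid y)=\kappa(y)\mathbf 1_y+(1-\kappa(y))\zeta.$$
Then
$$\sum_yq(y)K_{a,s,u}(\cdot\mid y)=\min(q,z)+(z-q)_+=z.\tag{4}$$
The hypothesis gives $\kappa(y)\ge1-\delta$ and $\kappa(y)>0$. Hence $\mathbf 1_y$ lies in both balls of radius $\delta$ around $K_{a,s,u}(\cdot\mid y)$.

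The refinement has initial states $(s,u)$, distributed as $(s_0,u_0)$, and further states $(s,u,a,y)$. The map $\varphi$ returns $s$. Set $\nu(s,u)=u$ and $\nu(s,u,a,y)=f(u,a,y)$.

From $x$ under action $a$, draw $s'\sim T(\cdot\mid\varphi(x),a)$ and then $y\sim q(\cdot\mid a,s',\nu(x))$, and move to $(s',\nu(x),a,y)$. The nominal row at $(s,u,a,y)$ is $K_{a,s,u}(\cdot\mid y)$. Initial states are never entered, so their rows are immaterial. Equation (4) gives (3).

Perturb the row at $(s,u,a,y)$ to $\mathbf 1_y$. Each observation then equals the proposal $y$. Thus $\nu(x_t)=f(\nu(x_{t-1}),a_t,o_t)$ and $o_t\sim q(\cdot\mid a_t,s_t,\nu(x_{t-1}))$, which are the dynamics of the given nature. ∎

### 4.2 Comparison of the Radii

**Theorem 1.** For every POMDP, FSC, horizon and threshold, $\delta_R^\times=\delta_{NS}^\times$. If $\delta_{NS}<1$, then
$$\delta_{NS}\le\delta_R\le\delta_{NS}^\times\le\frac{\delta_{NS}}{p+\delta_{NS}}.$$
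If $\delta_{NS}=1$, then $\delta_R=1$.

*Proof.* Apply Lemma 1 to the worst non-sticky perturbation for the ratio ball. This gives $D_{NS}^\times\le D_R^\times$ and $D_{NS}^\times\le D_R$. With Proposition 1, these prove everything except the last inequality of the chain.

If $q\in\mathcal B(z,\delta)$, then $q\le(1+\delta/p)z$, so $q\in\mathcal B^\times(z,\delta/(p+\delta))$. For $\delta\in(\delta_{NS},1]$ we therefore have
$$D_{NS}^\times\bigl(\delta/(p+\delta)\bigr)\ge D_{NS}(\delta)>\Delta.$$
Let $\delta$ decrease to $\delta_{NS}$. ∎

**Remark 2.** The perturbed rows in Lemma 1 are point masses. Mixing in an arbitrarily small amount of the nominal rows restores every support and changes the value arbitrarily little. So Theorem 1 also holds for perturbations that must preserve supports exactly. We do not claim it for a fixed positive floor $\epsilon_p$.

Because Lemma 1 treats all policies at once, it also limits what recalibration and replanning can achieve.

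**Corollary 1.** Let $d$ be finite. Let $v$ be the largest value that a mixture of deterministic policies can guarantee against non-sticky ratio perturbations of size $\delta$. Then some sticky ratio perturbation of size $\delta$ of some refinement is a POMDP whose optimal value is $v$.

*Proof.* Each history-indexed row is used at most once in a run, so the value is affine in each such row. Against any mixture, nature may therefore restrict itself to vertices of the balls. This leaves a finite zero-sum game with value $v$.

By the minimax theorem, nature has a mixed strategy against which the best policy earns exactly $v$. That strategy is a finite-memory nature, which stores the selected pure strategy and the history. Apply Lemma 1. ∎

### 4.3 Small Thresholds

On a fixed instance, the factor $1/p$ disappears as the threshold shrinks.

**Theorem 2.** Fix $\mathcal M,\pi$ and $d$. Either $D_{NS}$ vanishes identically, or there is $c>0$ such that both $\delta_{NS}$ and $\delta_R$ equal $\Delta/c+O(\Delta^2)$ as $\Delta\to0$.

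*Proof Sketch.* Realize a small perturbation as a sequence of rare faults. A hidden copy of the history stays correct until the first fault, and runs with two faults contribute only at second order. The full proof is in Appendix A.

## 5 Sharpness and Complexity for General Refinements

Let $\mathcal M_p$ be the following POMDP. The state is a fresh fair bit $s$ at every step, whatever the action. The observation is $(s,\xi)$, where $\xi$ is a bit equal to $1$ with probability $p$. The action *wait* has reward $0$, and the action *fail* has reward $-1$.

**Theorem 3.** Fix rationals $p\in(0,1/2]$, $\delta\in(0,1-p)$ and $0<\eta<\min\{\delta,(1-p-\delta)/2\}$. For every language $\mathcal L$ in EXPTIME there is a polynomial-time map $w\mapsto(\pi,\gamma,\Delta)$ such that, on $\mathcal M_p$ with $d=\infty$:

1. $|\delta_{NS}-\delta|\le\eta$ for every $w$;
2. if $w\in\mathcal L$, then $\delta_R\le\delta_{SP}\le\delta+\eta$;
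3. if $w\notin\mathcal L$, then $\delta_R\ge\dfrac{\delta}{p+\delta}-\eta$ and $\delta_{SP}\ge1-p-\eta$.

For $\mathcal L$ in PSPACE, the same holds with $\gamma=1$ and a finite horizon written in unary.

Both cases occur and $\eta$ is arbitrarily small, so neither end of Theorem 1 can be improved.

*Proof Sketch.* The controller proceeds only if the frequency of ones in a block of readings reaches $p+\delta$. A sticky error smaller than $\delta/(p+\delta)$ can achieve this only by leaving many readings random given the hidden path. The parity of the block is then secret from every refinement.

The controller uses such parities to select a secret tape cell of a space-bounded verifier. Nature reports the verifier's computation by biasing later blocks, and the controller checks the reports about the secret cell. The full proof is in Appendix B.

Call an algorithm a *$C$-approximation* of a radius $\delta_\bullet$ if, given an instance with $d=\infty$ and a tolerance $\epsilon>0$, it returns $\hat\delta$ with $\delta_\bullet/C-\epsilon\le\hat\delta\le\delta_\bullet$.

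**Corollary 2.** Fix a rational $p\in(0,1/2]$. On POMDPs with least positive observation probability $p$, RIS-NS is a $1/p$-approximation of $\delta_R$. There is no deterministic polynomial-time $C$-approximation of $\delta_R$ with $C<1/p$, and none of $\delta_{SP}$ with any constant $C$.

*Proof.* Theorem 1 gives $p\,\delta_R\le\delta_{NS}\le\delta_R$.

If $C<1/p$, choose $\delta$ with $C(p+\delta)<1$. For small $\eta$ and $\epsilon$, a $C$-approximation of $\delta_R$ separates cases 2 and 3 of Theorem 3. For $\delta_{SP}$, choose $\delta$ with $C\delta<1-p$ instead. A polynomial running time would give P = EXPTIME, contradicting the time hierarchy theorem. ∎

## 6 Sharp Bounds for Sensor-Preserving Refinements

In a sensor-preserving refinement, a small error cannot make a noisy sensor obey the hidden state. Theorem 3 shows that $\delta_{SP}$ can then stay near $1-p$ while $\delta_{NS}$ tends to $0$. The gap is controlled by how long the controller can conceal what it has seen.

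Write $\omega_t=(s_0,a_1,s_1,\dots,a_t,s_t)$. The *$k$-window* at step $t$ consists of $o_{t-1},\dots,o_{t-k}$, omitting indices below $1$.

**Definition 2 (Order).** The controller has *order at most $k$* on $\mathcal M$ if, on runs of positive nominal probability, $n_{t-1}$ is a function of $\omega_t$ and the $k$-window.

This is a variant of the finite-memory property of sequential machines (Gill 1962).

### 6.1 Simulation with Noisy Copies

The hidden state can still hold weakly correlated copies of the observations. Using each copy only once makes the simulation exact.

**Lemma 2.** Consider a nature whose row at step $t$ lies in $\mathcal B(z_t,\delta)$ and depends only on $\omega_t$ and the $k$-window. Put $\delta'=(5k+1)\delta^{1/(k+1)}$. If $k=0$ or $\delta'\le p$, then the degradation caused by this nature is at most $D_{SP}(\delta')$.

*Proof.* We reproduce the first $H$ steps exactly, after which the refinement continues as an unperturbed copy of $\mathcal M$. Taking $H=d$, or $H\to\infty$ if $d=\infty$, proves the claim.

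For $k=0$, let the hidden state be $\omega_t$ and use nature's row as the perturbed row. Now assume $k\ge1$ and $\delta>0$. Put $\beta=\delta^{1/(k+1)}$ and $\rho=2\beta$, and note that $\beta\le p/6\le1/12$. Write nature's row as $z_t+e_t(o_{t-1},\dots,o_{t-k})$, suppressing the dependence on $\omega_t$.

*An auxiliary process.* After $o_t$ is drawn, draw $k$ independent copies $y_{t,1},\dots,y_{t,k}$ from
$$Q_t(\cdot\mid o_t)=\rho\mathbf 1_{o_t}+(1-\rho)z_t.$$
The function $\psi_t(v,y)=(\mathbf 1_y(v)-(1-\rho)z_t(v))/\rho$ satisfies
$$\sum_yQ_t(y\mid o)\,\psi_t(v,y)=\mathbf 1_o(v),\qquad\sum_v|\psi_t(v,y)|\le1/\beta.\tag{5}$$
Let $o_t$ be drawn from
$$\bar q_t=z_t+\sum_{v_1,\dots,v_k}e_t(v_1,\dots,v_k)\prod_{j=1}^k\psi_{t-j}(v_j,y_{t-j,j}),$$
where indices $j\ge t$ are omitted. By (5), $\|\bar q_t-z_t\|_\infty\le\delta\beta^{-k}=\beta<p$. The correction sums to zero and vanishes outside the support of $z_t$, so $\bar q_t$ is a distribution with that support.

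*The auxiliary process has the right law.* Fix $\omega_H$ and $o_1,\dots,o_H$. Apart from initial, transition and policy factors, their probability is
$$\sum_y\prod_{t=1}^H\Bigl(\bar q_t(o_t)\prod_{j=1}^kQ_t(y_{t,j}\mid o_t)\Bigr).$$
The copy $y_{i,j}$ enters no $\bar q_t$ other than $\bar q_{i+j}$. The sum therefore factorizes, and by (5) it equals $\prod_t\bigl(z_t+e_t(o_{t-1},\dots,o_{t-k})\bigr)(o_t)$. This is the corresponding factor for the given nature.

*The refinement.* Reverse the order of sampling within each step. First draw $y_t=(y_{t,1},\dots,y_{t,k})$ from its marginal law, then draw $o_t$ from its posterior given $y_t$. Since $\bar q_t$ depends only on $\omega_t$ and earlier copies, the state $x_t=(\omega_t,y_1,\dots,y_t)$ can be updated without reading any observation. Giving $x_t$ the nominal row $z_t$ defines a sensor-preserving refinement. Its perturbed row is the posterior.

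*The size of the perturbation.* Let $c(o)$ be the number of copies in $y_t$ equal to $o$, and put $r=\rho/(1-\rho)\le2.4\beta$. On the support of $z_t$, the posterior is $\bar q_t\Lambda/(1+\sigma)$, where
$$\Lambda(o)=\bigl(1+r/z_t(o)\bigr)^{c(o)},\qquad\sigma=\sum_o\bar q_t(o)(\Lambda(o)-1).$$
As $\Lambda\ge1$, each entry differs from that of $\bar q_t$ by at most $\sigma$.

We have $c(o)r/z_t(o)\le2.4k\beta/p<1/2$, so $\Lambda(o)-1\le1.5\,c(o)r/z_t(o)$. Also $\bar q_t\le\frac76z_t$. Hence $\sigma\le4.2k\beta$, and the posterior is within $(5k+1)\beta$ of $z_t$. ∎

### 6.2 Analysis of the Sensor-Preserving Radius

**Theorem 4.**

1. If the controller has order $0$, then $\delta_{SP}=\delta_{NS}$. If it has order at most $k$, then
$$\delta_{SP}\le(5k+1)\,\delta_{NS}^{1/(k+1)}$$
whenever the right side is less than $p$.
2. For each $k$ there is an instance of order at most $k$, with $p=1/2$, on which $\delta_{NS}=\Delta$ and $\delta_{SP}\ge\frac12\Delta^{1/(k+1)}$ for all $\Delta<1/2$.
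3. On every instance with $D_{NS}\not\equiv0$, there is an integer $t\ge1$ such that $\delta_{SP}=O(\Delta^{1/t})$ as $\Delta\to0$.

*Proof.* For part 1, the minimizing row in (2) depends on $(t,s_t,n_{t-1})$. On nominally possible runs it is therefore a function of $\omega_t$ and the window. Assign the nominal row to all other pairs of $\omega_t$ and window. This changes nothing, since perturbations create no new runs. Apply Lemma 2 and let $\delta$ decrease to $\delta_{NS}$. Proposition 1 gives the reverse inequality for order $0$.

For part 2, take one state, a fair sensor bit, $\gamma=1$ and $d=k+2$. The controller waits for $k+1$ readings and then plays an action with reward $-1$ exactly when their parity is odd. Its node is determined by the window until the last step, where the action discloses it. For $\delta\le1/2$ we have $D_{NS}(\delta)=\delta$, attained by biasing the last bit.

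In a sensor-preserving refinement, the readings are independent given the hidden path, and each has bias at most $\delta$. Their parity thus has bias at most $\frac12(2\delta)^{k+1}$. This gives $\delta_{SP}\ge\frac12(2\Delta)^{1/(k+1)}$.

For part 3, Appendix A gives a step $t$ and $c_t>0$ such that deviating at step $t$ alone causes degradation $c_t\delta$ for all $\delta\le p$. Apply Lemma 2 with $k=t-1$. ∎

By part 3, immunity to sticky errors, as in Example 1, survives the addition of irrelevant hidden variables only if the controller is also immune to non-sticky errors.

## 7 Case Studies

We revisit two examples of Kraske et al., with $\epsilon_p=0$ and $\gamma=1$.

### 7.1 Part Quality Control

Their first inspection policy measures once and measures again after a failed reading. Its actions determine its node, so it has order $0$ and $\delta_{SP}=\delta_R=\delta_{NS}$. Their second policy measures until two consecutive readings agree. It has order at most $1$, so Theorem 4 gives a square-root bound.

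### 7.2 Toy Rover

The rover takes two readings, each wrong with probability $p=0.01$. It chooses the wrong corridor when exactly one reading is wrong. Averaged over sand types, a wrong choice costs $1/2$. For $\delta\le0.49$, write
$$e=p+\delta,\qquad e^-=(p-\delta)_+,\qquad F(b,b')=b+b'-2bb'.$$

The worst sticky probability of a wrong choice is $F(e,e)$. Sensor-preserving refinements only average over such models, so $D_{SP}=D_S$. A non-sticky nature lowers the second error rate to $e^-$ after a wrong first reading, and achieves $F(e,e)+e(e-e^-)$.

In a general refinement, the hidden state at the first reading has a nominal error rate $z$ with mean $p$. Given that state, the two readings are independent and the second error rate lies in $[e^-,e]$. The probability of a wrong choice is thus at most
$$h(z)=\max_{b'\in[e^-,e]}F\bigl(\min\{z+\delta,1\},b'\bigr).$$
This function is nondecreasing, convex on $[0,1-\delta]$, and constant afterwards. Its mean is largest when $z$ takes only the values $0$ and $1-\delta$, where it equals $F(e,e)+\frac{p}{1-\delta}(e-e^-)$. Refinements with a small positive value in place of $0$ approach this bound. Hence, for $\delta>0$,
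$$\frac{D_R(\delta)-D_S(\delta)}{D_{NS}(\delta)-D_S(\delta)}=\frac{p}{(1-\delta)(p+\delta)}.$$
Refinement removes about 91% of the sticky advantage at $\delta=0.001$, 51% at $\delta=0.01$, and 10% at $\delta=0.1$.

## 8 Conclusion and Future Work

A sticky certificate depends on which variables the designer includes in the state. The part that survives refinement is exactly the non-sticky radius for ratio errors. For additive errors it equals the non-sticky radius to first order and is within a sharp factor $1/p$ of it in general. No polynomial-time algorithm improves on that factor.

Two questions remain open. The first is how the radius decreases when a refinement may add only a bounded number of hidden bits. The second is the exact exponent in Theorem 4 for an individual controller, since our exponent is sharp only over the class of controllers of a given order.

## A Proof of Theorem 2

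Let $0<\delta\le p$ and $\kappa=\delta/p$. Every $q\in\mathcal B(z,\delta)$ can be written as
$$q=(1-\kappa)z+\kappa\bar q,\qquad\bar q=z+(q-z)/\kappa,$$
where $\bar q$ is a distribution supported within the support of $z$. So every non-sticky perturbation can be realized with independent *faults* of probability $\kappa$. The observation is drawn from $\bar q$ at a fault and from $z$ otherwise.

**Expansion of $D_{NS}$.** Let $V_j(s,n)$ be the nominal value with $j$ steps remaining, and put $v_t(o)=V_{d-t}(s_t,\tau(n_{t-1},o))$. Telescoping the nominal Bellman equation shows that a perturbation with rows $q_t$ causes degradation
$$\sum_{t=1}^d\gamma^t\,\mathbb E'\langle z_t-q_t,v_t\rangle,\tag{6}$$
where $\mathbb E'$ is expectation in the perturbed process.

For $\delta\le p$, nonnegativity of $q$ is automatic. The maximum of $\langle z_t-q,v_t\rangle$ over the ball is then $\delta g_t$, where $g_t\ge0$ is a uniformly bounded function of $(s_t,n_{t-1})$ that does not depend on $\delta$.

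The perturbed and nominal laws of $(s_t,n_{t-1})$ differ by at most $t\kappa$ in total variation. Put $c_t=\gamma^t\,\mathbb Eg_t$ under the nominal law, and $c=\sum_tc_t$. Bounding each term of (6) gives $D_{NS}(\delta)\le c\delta+O(\delta^2)$. Choosing a maximizing row at each step gives the matching lower bound. Choosing it at step $t$ alone causes degradation exactly $c_t\delta$.

Suppose $c=0$. Then $\gamma^tv_t$ is constant on the support of $z_t$ along every nominally possible run. Perturbations create no new runs, so (6) vanishes for perturbations of every size, and $D_{NS}\equiv0$.

**Comparison with $D_R$.** Take the worst non-sticky perturbation as a finite-memory nature. Build the state space and transitions of Lemma 1, but draw the proposal $y$ from $z$ instead of $q$. At $(s,u,a,y)$, use
$$\text{nominal row }(1-\kappa)\mathbf 1_y+\kappa z,\qquad\text{perturbed row }(1-\kappa)\mathbf 1_y+\kappa\bar q,$$
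where $z$ and $\bar q$ correspond to $(a,s,u)$. The nominal rows average to $z$, so (3) holds. The two rows differ by $q-z$ and no support is added, so the perturbation has size $\delta$.

Realize this process with faults as well. At a step without a fault, the observation is the proposal, which has law $z$ whatever the memory. Up to the first fault, the hidden memory equals nature's true memory, so the first fault also has the correct law. The refined and non-sticky processes can therefore be coupled to have the same states, actions and observations until the second fault. Their values differ by at most
$$(\max R-\min R)\,\kappa^2\sum_{0\le t<d}\gamma^t\binom t2=O(\delta^2).$$

With Proposition 1, this gives $D_R(\delta)=c\delta+O(\delta^2)$. Since $D_R$ and $D_{NS}$ are nondecreasing, inverting the two expansions proves the theorem. ∎

## B Proof of Theorem 3

Let $\theta=p+\delta$. A *block* is a fixed interval of $L$ steps. It is *high* if at least $\theta L$ of its bits $\xi_t$ equal $1$. Its *parity* is the sum of these bits modulo $2$. Put
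$$g=\eta\theta,\qquad\varepsilon=\exp(-g^2L/8).$$

Our controller plays *wait* at every step except for at most one *fail*. Its failure probability can thus be computed in the process that waits forever. In a refinement, let $\mathbf x$ be the hidden path of that process. The observations are independent given $\mathbf x$. By (3), the first component of $o_t$ is $s_t$, and it is uniform given all earlier hidden states and observations.

### B.1 Secret Bits

**Lemma 3.** Consider a sticky perturbation of one of two kinds:

- (i) of size $\delta/\theta-\eta$, on any refinement of $\mathcal M_p$;
- (ii) of size $1-p-\eta$, on a sensor-preserving refinement of $\mathcal M_p$.

For each block, all hidden paths outside a set of probability at most $\varepsilon$ satisfy
$$\Pr(\text{the block is high and has parity }i\mid\mathbf x)\le\tfrac12+\varepsilon\qquad(i=0,1).$$

*Proof.* Let $b_t$ be the perturbed probability of $\xi_t=1$ at the hidden state $x_t$, and put $\mu_t=\min\{b_t,1-b_t\}$. We first find $\lambda\in(0,1]$ and functions $\chi_t\in[0,1]$ of $x_t$ such that
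$$\lambda b_t\le\chi_t+\mu_t,\qquad\mathbb E[\chi_t\mid x_0,\dots,x_{t-1}]=\lambda\theta-g.\tag{7}$$

In case (i), let $\lambda=p/\theta+\eta$, so the size is $1-\lambda$. Let $\chi_t$ be the nominal probability of $\xi_t=1$ at $x_t$. By (3), its conditional mean is $p=\lambda\theta-g$. If $b_t\le1/2$, then $\lambda b_t\le\mu_t$. Otherwise
$$\lambda b_t=b_t-(1-\lambda)+(1-\lambda)(1-b_t)\le\chi_t+\mu_t.$$
In case (ii), $b_t\le1-\eta$, so (7) holds with $\lambda=\eta$ and $\chi_t=0$.

All sums and products below run over the block. By the Azuma–Hoeffding inequality, $\sum\chi_t\le(\lambda\theta-3g/4)L$ outside a set of paths of probability at most $\varepsilon$. Fix a path satisfying this bound.

If $\sum\mu_t\le gL/4$, then (7) gives $\sum b_t\le(\theta-g/2)L$. By Hoeffding's inequality, the block is high with conditional probability at most $\varepsilon$.

Otherwise, the conditional probabilities of the two parities differ by $\prod(1-2\mu_t)\le e^{-gL/2}\le\varepsilon$. ∎

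### B.2 The Verifier

In a public-coin interactive proof, the verifier receives the prover's bits one at a time, and the prover sees each coin when it is tossed. Some prover makes the verifier accept each member of the language with probability at least $2/3$. No prover makes it accept a non-member with probability above $1/3$. We use two published results.

- Every language in P has such a proof with a logarithmic-space, polynomial-time verifier (Goldwasser et al. 2015). By padding, every language in EXPTIME has one with a polynomial-space, exponential-time verifier.
- Every language in PSPACE has such a proof with a polynomial-time verifier (Shamir 1992).

Normalize the verifier on input $w$ as follows. It has one binary tape with cells $0,\dots,m-1$, where $m=2^\ell\ge2$ is polynomial in $|w|$. In each round it reads the scanned cell, receives one prover bit, tosses one coin, and makes a move. It halts within $r$ rounds, where $\log r$ is polynomial in $|w|$.

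We also let cells $0$ and $1$ initially hold $0$. The verifier begins by inspecting these two cells and accepts at once if it finds a $1$. This never happens in a true run.

Choose $L$, polynomial in $|w|$, so that $\varepsilon\le1/(100m(\ell+r))$. Set
$$H=\ell L+r(2L+1),\qquad\gamma=1-\frac1{20mH},\qquad\Delta=1-\frac1{2m}.$$
These numbers have polynomially many bits. In the PSPACE case $H$ is itself polynomial, and we take $\gamma=1$ and $d=H+1$ instead.

### B.3 The Controller

To *abort* means to play *wait* forever.

1. **Setup.** Read $\ell$ blocks, and abort unless all are high. Their parities spell a cell index $J$. Store $J$ and the initial content of that cell.
2. **Simulation.** Keep the verifier's control state and head position. In each round, read two blocks and decode each as $1$ if it is high and $0$ otherwise. The first bit is a *claim* about the scanned cell, and the second is the prover's bit. The state component of one further observation is the coin. If the head is at $J$ and the claim differs from the stored content, abort. Otherwise make the verifier's move using the claim, and update the stored content if the head was at $J$. Abort if the head leaves the tape.
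3. **Verdict.** If the verifier accepts, play *fail* once. If it rejects, play *fail* once unless $J=0$. Then wait forever.

This FSC has polynomially many nodes and can be built in polynomial time.

Two estimates will be used repeatedly. By Azuma–Hoeffding, a block whose bits have conditional means $\theta+\eta$ is high except with probability $\varepsilon$. A block whose bits have conditional means at most $\theta-\eta$ is high with probability at most $\varepsilon$.

In particular, the nominal value lies in $[-\varepsilon,0]$. Since $\gamma^H\ge1-1/(20m)$, every perturbation satisfies
$$\Pr(\textit{fail}\text{ by step }H+1)-\frac1{20m}-\varepsilon\ \le\ \text{degradation}\ \le\ \Pr(\textit{fail}).\tag{8}$$

Now consider a perturbation covered by Lemma 3. Let $E_j$ be the event that the setup succeeds with $J=j$. Let $G$ be the set of hidden paths that satisfy the lemma's bound for all setup blocks, so $\Pr(G^c)\le\ell\varepsilon$. For any event $C$ determined by $\mathbf x$ and the observations after the setup, conditional independence gives
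$$\Pr(G\cap E_j\cap C)\le\bigl(\tfrac12+\varepsilon\bigr)^\ell\Pr(C)\le\frac{1+4\ell\varepsilon}{m}\Pr(C).\tag{9}$$

### B.4 The Three Claims

**Part 1.** Under a non-sticky perturbation of size $\delta-\eta$, the first block is high with probability at most $\varepsilon\le\Delta$. By (8), $\delta_{NS}\ge\delta-\eta$.

With size $\delta+\eta$, nature can send any bit with error probability at most $\varepsilon$, using mean $\theta+\eta$ for $1$ and mean $p$ for $0$. It makes the setup blocks high and reads $J$ from the history. If $J\ne0$, it falsely claims a $1$ in cell $0$. If $J=0$, it reports cell $0$ truthfully and falsely claims a $1$ in cell $1$. In either case the simulated verifier accepts. By (8), the degradation is at least
$$1-(\ell+2r+1)\varepsilon-\frac1{20m}>\Delta.$$
Thus $\delta_{NS}\le\delta+\eta$.

**Part 2.** Let $w\in\mathcal L$, and fix a deterministic prover that succeeds with probability at least $2/3$. Use the sensor-preserving refinement that records the states of the first $H$ steps. Its hidden state determines the time and all past coins. It therefore determines the prover's next bit and the true scanned symbol.

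Perturb the mean of $\xi_t$ to $\theta+\eta$ in the setup blocks and in the blocks that should encode $1$. This sticky perturbation has size $\delta+\eta\le1-p-\eta$, so Lemma 3 covers it.

The controller fails by step $H+1$ unless a block is decoded wrongly, or $J=0$ and the true run rejects. Rejection of the true run is determined by $\mathbf x$ and has probability at most $1/3$. By (8) and (9), the degradation is at least
$$1-(\ell+2r)\varepsilon-\ell\varepsilon-\frac{1+4\ell\varepsilon}{3m}-\frac1{20m}-\varepsilon\ \ge\ 1-\frac{1/3+0.04+0.05}{m}\ >\ \Delta.$$
Thus $\delta_R\le\delta_{SP}\le\delta+\eta$.

**Part 3.** Let $w\notin\mathcal L$, and take any perturbation covered by Lemma 3. The observations after the setup define a transcript of claims, prover bits and coins, and the decoding does not involve $J$. Call the transcript *clean* if the simulated verifier accepts and all claims up to that point are true.

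Each coin is uniform given all earlier bits of the transcript. The prover bits therefore define a randomized prover, and $\Pr(\text{clean})\le1/3$.

Let $C_j$ be the event that the transcript would make the controller fail if its secret were $j$. If the first false claim concerns cell $j$, then $C_j$ does not occur. If all claims are true and the verifier rejects, then $C_0$ does not occur. So at most $m-1$ of the events $C_j$ occur unless the transcript is clean, and $\sum_j\Pr(C_j)\le m-2/3$.

By (9),
$$\Pr(\textit{fail})\le\ell\varepsilon+\frac{1+4\ell\varepsilon}{m}\Bigl(m-\frac23\Bigr)\le1-\frac2{3m}+5\ell\varepsilon<\Delta.$$
By (8), case (i) of Lemma 3 gives $\delta_R\ge\delta/(p+\delta)-\eta$, and case (ii) gives $\delta_{SP}\ge1-p-\eta$. ∎
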